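# Riding Out the Storm: Sharp Run-Away Bounds for Fixed-Wing Guidance in Time-Varying Uniform Winds of Any Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small fixed-wing aircraft can meet winds faster than its airspeed, and its guidance must then limit how far it is blown from its path. Furieri et al. analysed this situation for a known, constant, planar wind. We treat unknown winds that are uniform in space and vary arbitrarily in time, for a compact path and a unit-airspeed kinematic model with bounded normal acceleration, in two or more dimensions. Up to additive constants, let $m(t)$ be the least distance from the path attainable at time $t$, and let $\Delta(t)$ be the least amount by which a pilot with a perfect forecast must exceed $m$ somewhere in $[0,t]$. For every $c>1$ we give a guidance law that stays within $m(t)+c\sqrt{2t\Delta(t)}+O(\Delta(t)+1)$ of the path, from every initial state. Over winds of unrestricted strength, no causal law achieves this with $c<1$. The law attains the least run-away rate in every wind in which any trajectory does. If in addition the running mean of the wind stays faster than the airspeed by a fixed margin, the law meets the safety objective of Furieri et al. with respect to that mean.

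## I. INTRODUCTION

Light, slow Unmanned Aerial Vehicles are attractive for long missions, but such missions expose them to weather that they cannot outfly. When the wind exceeds the airspeed, path following may be impossible, and the task becomes one of losing as little ground as possible. Strong winds are rarely steady, so a useful guarantee should cover gusts, changes of direction and repeated crossings of the airspeed.

Most convergence results concern paths that can actually be flown. Examples are the look-ahead law of [4] in still air, the vector field law of [5] in winds slower than the aircraft, and the combined guidance and control design of [6].

Faster winds were addressed by Furieri, Stastny, Marconi, Siegwart and Gilitschenski [1]. Their stability result concerns a finite path and a known, constant, planar wind above the airspeed. It states that the acceleration tends to zero, while the heading and the direction to the path tend to the upwind direction. Varying winds are examined there by simulation and flight test. The later works [2], [3] smooth the commands and spend reserve airspeed against the wind, and [2] refers to [1] for the convergence analysis. We know of no optimality guarantee for this problem in time-varying winds.

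Seen from the airmass, the path is a moving target, which links the problem to pursuit. Rote [7] showed that a pursuer who knows the position of an equally fast evader up to a bounded error loses a distance of order $t^{1/3}$. Relative errors are treated in [8], and cumulative costs of a speed-limited server in [9]. Our target may be much faster than the pursuer, and we compare with the best attainable distance at every instant.

We extend the stability result of [1] to all spatially uniform, locally integrable winds, in any dimension $N\ge2$ and without wind measurements:

- A law with no memory beyond one sampling period satisfies an explicit run-away bound in every wind (Theorem 1).
- A two-mode law brings the leading constant arbitrarily close to the best possible over winds of unrestricted strength (Theorems 2 and 3).
- Both laws attain the least run-away rate exactly when a pilot with a perfect forecast can (Theorem 4).

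The law of [1] lacks the last property. It can be blown away in a periodic wind in which our first law keeps the error bounded (Propositions 1 and 2). Our results concern run-away. Near the path any tracking law may be used, and we make no new claim about exact tracking.

**Notation.** For a vector $v$, $\|v\|$ is the Euclidean norm and $\hat v=v/\|v\|$, with $\hat 0$ a fixed unit vector. We write $s_+=\max\{s,0\}$.

## II. PROBLEM DEFINITION

### A. The airmass frame

We choose the unit of time so that the airspeed is 1. For airspeed $v$, replace $t$ by $vt$ and $w$ by $w/v$. The position $r\in\mathbb R^N$, $N\ge2$, and the unit heading $T$ obey

$$\dot r=T+w(t),\qquad \dot T=a,\qquad a\cdot T=0,\qquad \|a\|\le k. \tag{1}$$

A *wind* is any locally integrable function $w:[0,\infty)\to\mathbb R^N$. A trajectory is *admissible* if it solves (1) for some measurable $a$. The model has no separate climb limit.

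The path is a nonempty compact set within distance $R$ of the origin. The error $e(t)$ is the vector from $r(t)$ to a closest point of the path, so $\|e+r\|\le R$. Put $r_0=\|r(0)\|$ and

$$z(t)=-\int_0^t w(s)\,ds,\qquad x(t)=r(t)+z(t).$$

These are the positions of the origin and of the aircraft in a frame carried by the air. We have $\dot x=T$ and $-r=z-x$. The running mean of the wind is $\bar w(t)=-z(t)/t$, so $\hat z(t)$ is the mean upwind direction.

### B. Least Drift and Control Objective Formulation

Define the *least drift*

$$m(t)=(\|z(t)\|-t)_+=t\,(\|\bar w(t)\|-1)_+ .$$

Since $\|x(t)\|\le r_0+t$, every admissible trajectory satisfies

$$\|r(t)\|\ge m(t)-r_0,\qquad \|e(t)\|\ge m(t)-r_0-R. \tag{2}$$

For one prescribed time $t$, a pilot who knows $z(t)$ attains $m(t)$ up to a constant by flying to that point of the airmass and waiting near it if early. Different times may call for different trajectories. We measure this conflict by the *defect* of the wind,

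$$\Delta(t)=\min_y\ \max_{0\le s\le t}\big(\|z(s)-y(s)\|-m(s)\big), \tag{3}$$

where $y$ ranges over the 1-Lipschitz curves with $y(0)=0$. The minimum exists by the Arzelà–Ascoli theorem. Clearly $\Delta\ge0$, and $y=0$ gives $\Delta(t)\le t$. Taking $y=x-x(0)$ shows that every admissible trajectory, even one planned with a perfect forecast, has

$$\max_{s\le t}\big(\|e(s)\|-m(s)\big)\ge\Delta(t)-r_0-R. \tag{4}$$

For any constant vector $w_\infty$, the curve $y(s)=-sw_\infty/\max\{1,\|w_\infty\|\}$ gives

$$\Delta(t)\le2\max_{s\le t}\|z(s)+sw_\infty\|. \tag{5}$$

Indeed, the expression in (3) vanishes for $z(s)=-sw_\infty$ and is 2-Lipschitz in $z(s)$. In particular $\Delta\equiv0$ for every constant wind.

**Least Run-Away Objective.** The aircraft should drift away no faster than necessary:

$$\|e(t)\|-m(t)=o(t). \tag{6}$$

**Safety Objective.** When the mean wind is faster than the airspeed, we also ask that

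$$a(t)\to0,\qquad T(t)-\hat z(t)\to0,\qquad \hat e(t)-\hat z(t)\to0. \tag{7}$$

For constant wind $\hat z=-\hat w$, and (7) is the safety objective of [1].

### C. The Solution for Constant Wind in [1]

Suppose that the aircraft is far from the path, that $\|w\|>1$, and that $\hat e$ is not an attainable direction for the ground velocity. The last condition holds in particular when $w\cdot\hat e<0$. The law of [1] is then

$$a=k\big(\hat u-(\hat u\cdot T)T\big),\qquad u=\sqrt{\|w\|^2-1}\;\hat e-w. \tag{8}$$

In varying winds it is applied with the current value of $w$. The same direction is commanded in [2].

## III. THE HOMING LAW

### A. A weakness of the previous solution

Law (8) spends airspeed against crosswinds that would cancel by themselves. This can change a bounded error into an unbounded one. All proofs are in the Appendix.

**Proposition 1.** *Let $N=2$ and let the path be a circle centred at the origin. Let the wind alternate between $(0.9,4)$ and $(0.9,-4)$, keeping each value for a time $P$. If $P$ is large enough, there is a nonempty open set of initial states from which the law of [1] gives $\liminf_{t\to\infty}\|e(t)\|/t\ge0.1$.*

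The mean of this wind is slower than the airspeed, so $m(t)=0$ for all large $t$.

### B. Proposed strategy

We use the sampling period $h=2\pi^2/k$, the samples $t_j=jh$, and the look-ahead point

$$\xi=x+\tfrac h2T .$$

In one period this point can be moved by exactly $h$ in any direction. The idea of rounding a corner without changing its length comes from Anderson, Beard and McLain [10]. We use a version with continuous acceleration.

**Lemma 1.** *Let $L$ be a unit vector at angle $2\alpha\in[0,\pi]$ from $T(t_j)$. There is an admissible manoeuvre on $[t_j,t_{j+1}]$ with*

$$T(t_{j+1})=L,\qquad \xi(t_{j+1})=\xi(t_j)+hL .$$

*During it, $\|a\|\le2\alpha k/\pi$ and $\|T-L\|\le3\alpha$. The acceleration is $3k^2$-Lipschitz in time and vanishes at both ends.*

We call $L$ the *look-ahead vector* of the period. Put

$$E=\|z-\xi\|=\|r+\tfrac h2T\|$$

and fix a radius $\delta\ge h$.

**Homing law.** At each sample:

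- If $E>\delta$, fly the manoeuvre of Lemma 1 with $L=(z-\xi)/E=-(r+\tfrac h2T)/E$.
- If $E\le\delta$, the period is *free*, and any admissible acceleration may be applied.

This is a sampled form of pure pursuit, and it uses only the current position and heading. The free periods are meant for path following. An admissible tracking law that keeps the aircraft within distance $d$ of the path is never interrupted if $\delta\ge R+d+h/2$.

**Theorem 1.** *For every wind, every initial state, every choice of commands in the free periods and every $t\ge0$, the homing law gives*

$$\|e(t)\|\le m(t)+9\sqrt{t\,\Delta(t)}+r_0+R+2\delta+4h .$$

The turn limit therefore costs only an additive constant. In any constant wind, including the critical case $\|w\|=1$, the distance is within a constant of the least possible at all times.

## IV. THE OPTIMAL CONSTANT

### A. A two-mode strategy

To improve the factor 9 we add a *cruise* mode, in which the aircraft stays near $t\hat z(t)$. When $m(t)>0$, this is the position that would be best in hindsight. No wind sensor is needed, because $z(t)=r(0)+\int_0^tT\,ds-r(t)$.

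Fix $\eta\in(0,1/20]$ and put $\varepsilon=\eta^4$.

**Two-mode law.** Start in homing mode. At each sample $t$, before choosing the command, apply the test for the current mode:

- Switch from homing to cruise if $t\ge h/\varepsilon$ and $\|z(t)\|>t$.
- Switch from cruise to homing if

$$t-\|z(t)\|\ge\min\Big\{\frac{E^2}{\eta^2t},\ \varepsilon^7E\Big\}. \tag{9}$$

In homing mode, apply the homing law. A cruise phase that begins at time $\sigma$ is divided into legs by

$$s_0=\sigma,\qquad s_{i+1}=s_i+l_i,\qquad l_i=h\lceil\varepsilon s_i/h\rceil\in[\varepsilon s_i,2\varepsilon s_i].$$

In every period of leg $i$, for as long as the phase lasts, the look-ahead vector is the fixed direction $L_i$ from $\xi(s_i)$ to the waypoint

$$p_{i+1}=s_{i+1}\hat z(s_i).$$

If the wind never exceeds the airspeed, cruise mode is never entered.

**Theorem 2.** *There is a constant $C_\eta$, depending only on $\eta$, such that for every wind, every initial state, every choice of commands in the free periods and every $t\ge0$, the two-mode law gives*

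$$\|e(t)\|\le m(t)+(1+17\eta)\sqrt{2t\,\Delta(t)}+C_\eta\big(\Delta(t)+r_0+\delta\big)+R .$$

Our value of $C_\eta$ is very large. Theorem 2 identifies the optimal leading term, while Theorem 1 is the more useful estimate at moderate times.

### B. A limit for all causal laws

Fix the initial state. A law is *causal* if it assigns to every wind an admissible trajectory whose restriction to $[0,s]$ depends only on the wind on $[0,s]$, for every $s$. Such a law may know the past and present wind exactly.

**Theorem 3.** *For every causal law and all $0<D\le t$,*

$$\sup_{w:\ \Delta(t)\le D}\big(\|e(t)\|-m(t)\big)\ge\sqrt{D(2t-D)}-R .$$

*This remains true if the supremum is restricted to piecewise constant winds with one jump.*

Fixing $D$ and letting $t\to\infty$ shows that no causal law satisfies the bound of Theorem 2 with $1+17\eta$ replaced by a number below 1. The supremum places no common bound on the wind speed, and the proof uses this freedom.

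## V. SAFETY AND CONTINUITY

**Theorem 4.** *For every wind the following are equivalent:*

1. *Some admissible trajectory meets the Least Run-Away Objective (6).*
2. *$\Delta(t)=o(t)$.*
3. *Every trajectory of the homing law and of the two-mode law meets (6).*

*They hold whenever $\bar w(t)$ converges. If they hold and $\liminf_{t\to\infty}\|\bar w(t)\|>1$, then every trajectory of either law also meets the Safety Objective (7).*

For a constant planar wind above the airspeed, this gives the conclusion of [1] for finite paths, from every initial state. The theorem also covers gusts that never die out, and instantaneous winds that drop below the airspeed or reverse infinitely often. By Birkhoff's ergodic theorem, the three conditions hold almost surely for any stationary random wind with finite mean speed. They can fail even for a wind of constant speed, as shown at the end of Appendix G.

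Continuity of the commands follows from Lemma 1. Over any run of periods that are not free, $a$ is $3k^2$-Lipschitz in time, including at mode switches and at jumps of the wind. In and next to free periods, continuity depends on the tracking law chosen.

### A. Periodic Winds

More can be said when the gusts cause a bounded displacement, as they do in every periodic wind.

**Proposition 2.** *Suppose that $\|z(t)+tw_\infty\|\le G$ for all $t$, for some vector $w_\infty$ and constant $G$. Under the homing law,*

$$\|e(t)\|=t\,(\|w_\infty\|-1)_++\begin{cases}O(1),&\|w_\infty\|\ne1,\\ O(t^{1/3}),&\|w_\infty\|=1.\end{cases}$$

In the wind of Proposition 1, the homing law thus keeps the error bounded from every initial state. The critical case is Rote's upper bound [7], carried over to model (1).

## VI. CONCLUSIONS

For compact paths and spatially uniform winds, the least run-away rate can be attained without wind measurements whenever it can be attained at all. Over winds of unrestricted strength with defect at most $D$, the best excess distance that a causal law can guarantee is asymptotic to $\sqrt{2Dt}$ as $t\to\infty$.

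Theorems 1 and 2 also hold in position-dependent windfields, with $w(t)$ the wind met along the trajectory, but $m$ is then no longer a lower bound for other trajectories. Optimality in such fields remains open, as do the best bound under a prescribed limit on the wind speed and the effect of climb limits. The laws have not been tested in flight.

## APPENDIX: Proofs

### A. Run-away of the previous solution

*Proof of Proposition 1.* Identify the plane with $\mathbb C$. Let $\varphi=\arg r$ and write $T=-\exp(\mathrm i\theta)$. Outside the circle $\hat e=-\exp(\mathrm i\varphi)$. For small $|\varphi|$ we have $w\cdot\hat e<0$, so far from the path (8) applies and reads

$$\dot\theta=k\sin(\chi_\pm(\varphi)-\theta),\qquad \chi_\pm(\varphi)=\arg\big(c\exp(\mathrm i\varphi)+0.9\pm4\mathrm i\big),\qquad c=\sqrt{15.81}.$$

Put $V(\varphi)=0.9-\frac12\big(\exp(\mathrm i\chi_+)+\exp(\mathrm i\chi_-)\big)$. We have

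$$\chi_-(0)=-\chi_+(0),\qquad \cos\chi_\pm(0)\in(0.77,0.78),\qquad \chi_\pm'(0)=\operatorname{Re}\frac{c}{c+0.9\pm4\mathrm i}>0 .$$

Hence $V(0)$ is real and exceeds $0.12$, and $\operatorname{Im}V'(0)<0$. Choose $\varphi_0>0$ so small that, for $0<|\varphi|\le2\varphi_0$,

$$w\cdot\hat e<0,\qquad|\chi_\pm|\le\pi/4,\qquad\operatorname{Re}V>0.12,\qquad\varphi\operatorname{Im}V<0 .$$

While $|\varphi|\le2\varphi_0$, the interval $|\theta|\le\pi/4$ is invariant.

Consider one wind period, of length $2P$, starting in

$$\Sigma=\{\operatorname{Re}r\ge X,\ |\varphi|\le\varphi_0,\ |\theta|\le\pi/4\}.$$

If $\varphi$ is frozen at its initial value, $|\chi_\pm-\theta|\le\pi/2$ decays exponentially at rate at least $2k/\pi$ in each half period. The mean ground velocity is then $V(\varphi)+O(1/(kP))$. For fixed $P$, the true variation of $\varphi$ tends to zero as $X\to\infty$, uniformly on $\Sigma$. By Gronwall's inequality, so does the error caused by freezing $\varphi$.

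Choose $P$ and then $X$ so large that (8) applies throughout the period, $\varphi$ varies by less than $\varphi_0/2$, and the mean ground velocity differs from $V(\varphi)$ by less than

$$\min\Big\{0.02,\ \min_{\varphi_0/2\le|\varphi|\le\varphi_0}|\operatorname{Im}V(\varphi)|\Big\}.$$

The period then increases $\operatorname{Re}r$ by at least $0.1\cdot2P$. If it starts with $|\varphi|\ge\varphi_0/2$, it also decreases $|\operatorname{Im}r|$. In either case it ends in $\Sigma$, and induction proves the claim. ∎

### B. The manoeuvre

*Proof of Lemma 1.* Choose orthonormal $v_1,v_2$ with

$$T(t_j)=v_1\cos\alpha-v_2\sin\alpha,\qquad L=v_1\cos\alpha+v_2\sin\alpha .$$

For $\gamma\in[0,1]$, let $f_\gamma$ be the odd function on $[-1,1]$ equal to $\sin\pi s$ on $[0,\frac12]$ and to $1+\gamma\sin^22\pi s$ on $[\frac12,1]$. It is $C^1$, with $f_\gamma(1)=1$, $f_\gamma'(1)=0$, $|f_\gamma|\le2$, $|f_\gamma'|\le2\pi$ and $|f''_\gamma|\le8\pi^2$ almost everywhere. Set

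$$T\big(t_j+\tfrac h2(1+s)\big)=v_1\cos(\alpha f_\gamma(s))+v_2\sin(\alpha f_\gamma(s)).$$

This gives the stated end values and $\|T-L\|\le3\alpha$. It also gives $\|a\|\le4\pi\alpha/h=2\alpha k/\pi\le k$ and $\|\dot a\|\le(4/\pi+1)k^2\le3k^2$.

The displacement of $x$ is $hF(\gamma)v_1$, where $F(\gamma)=\int_0^1\cos(\alpha f_\gamma)\,ds$. Clearly $F(0)\ge\cos\alpha$. On $[0,\frac12]$ we have $\sin\pi s\ge1-\cos^2\pi s$. Moreover, $\sin^22\pi s$ on $[\frac12,1]$ has the same distribution as $\cos^2\pi s$ on $[0,\frac12]$. Therefore

$$F(1)\le\int_0^{1/2}\big[\cos(\alpha-\alpha\cos^2\pi s)+\cos(\alpha+\alpha\cos^2\pi s)\big]ds=2\cos\alpha\int_0^{1/2}\cos(\alpha\cos^2\pi s)\,ds\le\cos\alpha .$$

Choose $\gamma$ with $F(\gamma)=\cos\alpha$. Then $x$ moves by $\frac h2(T(t_j)+L)$, so $\xi$ moves by $hL$. ∎

### C. Geometry of the comparison curve

In Appendices C–E we fix a horizon $H>0$, put $D=\Delta(H)$, and let $y$ attain the minimum in (3) for $t=H$. Then

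$$\|e(H)\|\le m(H)+R+D+\|y(H)-x(H)\|, \tag{10}$$

so it suffices to show that the aircraft stays near the unknown curve $y$. Put

$$g(s)=s-\|y(s)\|,\qquad\psi(s)=y(s)/s .$$

Since $y$ is 1-Lipschitz, $\|\psi\|\le1$ and $g$ is nonnegative and nondecreasing.

**Lemma 2.** *Let $0<s\le s'\le H$.*

*(a) If $\|z(s)\|\le s$, then $\|z(s)-y(s)\|\le D$. Hence $s-\|z(s)\|$ and $g(s)$ differ by at most $D$.*

*(b) If $\|z(s)\|>s$, then $g(s)\le D$ and $\|\hat z(s)-\psi(s)\|^2\le2D/s$.*

*(c) $\|\psi(s')-\psi(s)\|^2\le2g(s')\,(1/s-1/s')$.*

*Proof.* Part (a) holds because $m(s)=0$.

In case (b), $\|z\|-\hat z\cdot y\le\|z-y\|\le\|z\|-s+D$, so $\hat z\cdot y\ge s-D$. Both claims follow.

For (c), assume $l=s'-s>0$ and write $y(s')=s\psi(s)+lb$ with $\|b\|\le1$. Then

$$\|y(s')\|^2=s'\big(s\|\psi(s)\|^2+l\|b\|^2\big)-sl\|b-\psi(s)\|^2 .$$

Thus $sl\|b-\psi(s)\|^2\le s'^2-\|y(s')\|^2\le2s'g(s')$. Now use $\psi(s')-\psi(s)=\frac l{s'}(b-\psi(s))$. ∎

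### D. The homing law

*Proof of Theorem 1.* We use the squared distance to a comparison point as a potential, as is customary in approachability and online gradient methods [11], [12]. Let $J=\lfloor H/h\rfloor$ and

$$d_j=y(t_j)-\xi(t_{j+1})\quad(0\le j\le J),\qquad b_j=\frac{y(t_j)-y(t_{j-1})}h\quad(1\le j\le J).$$

Let $n_j=\hat z(t_j)$ if $\|z(t_j)\|>t_j$, and $n_j=b_j$ otherwise.

*1) One period.* Suppose that the period starting at $t_j$, $j\ge1$, is not free, and put $q=z(t_j)-y(t_j)$. Then $d_j=(E-h)L-q$ with $E\ge h$, so

$$d_j\cdot(n_j-L)=(E-h)(L\cdot n_j-1)+q\cdot L-q\cdot n_j\le\|q\|-q\cdot n_j\le2D .$$

If $\|z(t_j)\|\le t_j$, the last inequality follows from Lemma 2(a). Otherwise it follows from $\|q\|\le m(t_j)+D$ and $q\cdot n_j\ge m(t_j)$. Since $d_j-h(n_j-L)=d_{j-1}+h(b_j-n_j)$, we obtain

$$\|d_j\|^2\le\big(\|d_{j-1}\|+h\|b_j-n_j\|\big)^2+4hD .$$

Let $i\le J$ be the index of the last free period, or $i=0$ if there is none. For nonnegative numbers, $(A+\sqrt B)^2+C\le(A+\sqrt{B+C})^2$. Induction therefore gives

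$$\|d_J\|\le\|d_i\|+h\sum_{j=1}^J\|b_j-n_j\|+2\sqrt{DH}. \tag{11}$$

*2) The sum.* Only indices with $\|z(t_j)\|>t_j$ contribute. If there are any, let $l$ be the last. The vector $\psi_j=\psi(t_j)$ is the mean of $b_1,\dots,b_j$. With $\psi_0=0$, the usual update identity for a sum of squares [13] reads

$$\|b_j\|^2+(j-1)\|\psi_{j-1}\|^2-j\|\psi_j\|^2=\|b_j-\psi_j\|^2+(j-1)\|\psi_{j-1}-\psi_j\|^2 .$$

Summing and using Lemma 2(b),

$$h\sum_{j\le l}\|b_j-\psi_j\|^2\le t_l(1-\|\psi_l\|^2)\le2g(t_l)\le2D .$$

By Cauchy–Schwarz, $h\sum_{j\le l}\|b_j-\psi_j\|\le\sqrt{2DH}$. At contributing indices $\|\psi_j-n_j\|\le\sqrt{2D/t_j}$, and $h\sum_{j=1}^Jt_j^{-1/2}\le2\sqrt H$. The middle term of (11) is thus at most $3\sqrt{2DH}$.

*3) The ends.* If period $i$ is free, then $\|r(t_i)\|\le\delta+h/2$. By (2),

$$\|y(t_i)-x(t_i)\|\le m(t_i)+D+\|r(t_i)\|\le2\delta+h+r_0+D .$$

Hence $\|d_i\|\le2\delta+\frac52h+r_0+D$. If no period is free, this bound still holds, since $\|d_0\|\le r_0+\frac32h$.

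Finally, $\|y(H)-x(H)\|\le\|d_J\|+(H-t_J)+(t_{J+1}-H)+\frac h2=\|d_J\|+\frac32h$. Then (10) and (11) give

$$\|e(H)\|\le m(H)+(3\sqrt2+2)\sqrt{DH}+2D+r_0+R+2\delta+4h .$$

Since $D\le\sqrt{DH}$ and $3\sqrt2+4<9$, the theorem follows. ∎

### E. The two-mode law

Put $\rho(t)=\|y(t)-\xi(t)\|$. In any period $\xi$ moves by at most $2h$, so $\rho$ grows by at most $3h$. By the mode at a sample we mean the mode after the test.

*1) Homing phases.* The following lemma is a sampled form of the estimate behind Rote's bound [7]. It holds for any $D\ge0$ and any curve $y$ with the stated properties.

**Lemma 3.** *Let $y$ be $\mu$-Lipschitz with $\mu\le1$. Suppose that at a sample $t$ the homing law is applied and $\|z(t)-y(t)\|\le D$. If $\rho(t)>2(D+\delta)$, then*

$$\rho(t+h)\le\rho(t)+\frac{2hD^2}{\rho(t)^2}-(1-\mu)h. \tag{12}$$

*If $\tau\le t\le H$ are samples, and the homing law is applied with $\|z-y\|\le D$ at all samples in $[\tau,t)$, then*

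$$\rho(t)\le\rho(\tau)+3(D^2H)^{1/3}+2D+5\delta. \tag{13}$$

*Proof.* We have $E\ge\rho-D>\delta$, so the period is not free. The component of $y-\xi$ orthogonal to $L$ has norm at most $D$. Its component $\beta$ along $L$ satisfies $\beta\ge E-D>0$. Thus $\beta\ge\sqrt{\rho^2-D^2}\ge\rho-D^2/\rho$, and

$$\|y(t)-\xi(t+h)\|^2=\rho^2-2h\beta+h^2\le(\rho-h)^2+2hD^2/\rho .$$

Take square roots, use $\rho-h\ge\rho/2$, and add $\mu h$ for the motion of $y$. This gives (12).

For (13), put $\Lambda=(D^2H)^{1/3}+2(D+\delta)$. A period that starts with $\rho\le\Lambda$ ends with $\rho\le\Lambda+3h$. By (12), all the other periods together add at most $2HD^2/\Lambda^2\le2(D^2H)^{1/3}$. ∎

*2) Cruise phases.*

**Lemma 4.** *Let $t\le H$ be a sample of a cruise phase that began at $\sigma$, and put $\Gamma=\max\{D,g(t)\}$. Then*

$$\rho(t)\le\rho(\sigma)+\sqrt{2Dt}+5\sqrt{\varepsilon\Gamma t}+\varepsilon^{-6}\Gamma .$$

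*Proof.* Note that $\varepsilon<10^{-5}$ and that $g\le\Gamma$ on $[0,t]$. Let $s_I\le t<s_{I+1}$. Put $n_i=\hat z(s_i)$ for $0\le i\le I$, and also $s_{-1}=\sigma$, $n_{-1}=\hat y(\sigma)$ and $p_0=\sigma n_{-1}$. Then $p_i=s_in_{i-1}$ for $0\le i\le I+1$.

For $-1\le i\le I$ we have

$$\|n_i-\psi(s_i)\|\le\max\big\{\sqrt{2D/s_i},\ 3\Gamma/s_i\big\}. \tag{14}$$

For $i=-1$ the left side equals $g(\sigma)/\sigma$. For $i\ge0$ with $\|z(s_i)\|>s_i$, this is Lemma 2(b). In the remaining case Lemma 2(a) gives $\|s_in_i-y(s_i)\|\le s_i-\|z(s_i)\|+D\le3\Gamma$.

The left side of (14) is also at most 2, so it is at most $\sqrt{6\Gamma/s_i}$. By Lemma 2(c),

$$\|\psi(s)-\psi(s_i)\|\le\sqrt{8\varepsilon\Gamma/s_i}\qquad\text{for }s_i\le s\le\min\{t,(1+2\varepsilon)^2s_i\}. \tag{15}$$

Hence $\|n_i-n_{i-1}\|\le(2\sqrt6+\sqrt{8\varepsilon})\sqrt{\Gamma/s_{i-1}}$ for $0\le i\le I$, and

$$l_i^2\le\|p_{i+1}-p_i\|^2=l_i^2+s_is_{i+1}\|n_i-n_{i-1}\|^2\le l_i^2+25\Gamma s_i .$$

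Using $l_i\ge\varepsilon s_i$ and $\min\{A,B\}\le(AB^2)^{1/3}$, we get

$$0\le\|p_{i+1}-p_i\|-l_i\le\min\big\{13\Gamma/\varepsilon,\ 5\sqrt{\Gamma s_i}\big\}\le7(\Gamma^2s_i/\varepsilon)^{1/3}.$$

We next bound the lag behind the waypoints. Let $\xi_0=\xi(\sigma)$ and $\xi_{i+1}=\xi_i+l_iL_i$. By Lemma 1, $\xi_i=\xi(s_i)$ for $i\le I$. The lags $\lambda_i=\|p_i-\xi_i\|$ satisfy $\lambda_0\le\rho(\sigma)+\Gamma$ and

$$\lambda_{i+1}=\big|\,\|p_{i+1}-\xi_i\|-l_i\big|\le\lambda_i+\|p_{i+1}-p_i\|-l_i .$$

Since $s_{i+1}\ge(1+\varepsilon)s_i$ for $i\ge0$, we have $\sum_{i=0}^Is_i^{1/3}\le4t^{1/3}/\varepsilon$. Therefore

$$\max\{\lambda_I,\lambda_{I+1}\}\le\rho(\sigma)+\Gamma+28\,\varepsilon^{-4/3}(\Gamma^2t)^{1/3}. \tag{16}$$

Write $t=(1-\theta)s_I+\theta s_{I+1}$ and put $p=(1-\theta)p_I+\theta p_{I+1}$. Since $\xi(t)=(1-\theta)\xi_I+\theta\xi_{I+1}$, the right side of (16) bounds $\|\xi(t)-p\|$. Moreover,

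$$p-y(t)=(1-\theta)s_I\big(n_{I-1}-\psi(t)\big)+\theta s_{I+1}\big(n_I-\psi(t)\big),$$

where the two weights sum to $t$. As $t\le(1+2\varepsilon)^2s_{I-1}$, (14) and (15) give

$$\|p-y(t)\|\le(1+2\varepsilon)\big(\sqrt{2Dt}+\sqrt{8\varepsilon\Gamma t}\big)+4\Gamma\le\sqrt{2Dt}+3\sqrt{\varepsilon\Gamma t}+4\Gamma .$$

By the inequality $3(A^2B)^{1/3}\le2A+B$, the last term of (16) is at most $2\sqrt{\varepsilon\Gamma t}+1000\,\varepsilon^{-5}\Gamma$. Adding the bounds proves the lemma. ∎

*3) Switching.*

*Proof of Theorem 2.* Put $S=\sqrt{2DH}$ and $K=D+r_0+\delta$. All times below are samples in $[0,H]$, and constants in $O(K)$ depend only on $\eta$. Let $t_*$ be the first sample with $t_*\ge h/\varepsilon$. For $t\le t_*$ we have $\rho(t)\le r_0+2t+h/2=O(K)$. We regard the first homing phase, which may be empty, as starting at $t_*$.

From $t_*$ on, the switching rules give $\|z(t)\|\le t$ at every homing sample, so Lemmas 2(a) and 3 apply. Also $3(D^2H)^{1/3}\le2\eta\sqrt{DH}+\eta^{-2}D$. For a homing phase starting at $\tau$, (13) therefore gives

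$$\rho(t)\le\rho(\tau)+2\eta S+O(K) \tag{17}$$

up to and including the sample at which the phase ends.

Suppose that this phase ends in a switch to cruise at $\sigma\le H$. We bound $\rho(\tau)$ without reference to earlier phases, so that errors do not accumulate over switches. If $\tau=t_*$, then $\rho(\tau)=O(K)$. Otherwise (9) holds at $\tau$. Since $\|z(\sigma)\|>\sigma$, Lemma 2 gives

$$\tau-\|z(\tau)\|\le g(\tau)+D\le g(\sigma)+D\le2D .$$

Thus (9) forces $E(\tau)\le\max\{\eta S,2\varepsilon^{-7}D\}$, and $\rho(\tau)\le E(\tau)+D\le\eta S+O(K)$. By (17), every cruise phase starts with

$$\rho(\sigma)\le3\eta S+O(K). \tag{18}$$

Now let $t$ be a cruise sample and write $\rho=\rho(t)$. If $\|z(t)\|>t$, then $\Gamma=D$ by Lemma 2(b). Otherwise test (9) was applied at $t$ and failed, while $E\le\rho+D$ and $g(t)\le D+t-\|z(t)\|$. In both cases

$$\Gamma\le D+\min\Big\{\frac{(\rho+D)^2}{\eta^2t},\ \varepsilon^7(\rho+D)\Big\}.$$

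It follows that

$$\sqrt{\varepsilon\Gamma t}\le\eta^2S+\eta(\rho+D),\qquad\varepsilon^{-6}\Gamma\le\varepsilon\rho+O(K).$$

Lemma 4 and (18) give $(1-6\eta)\rho\le(1+4\eta)S+O(K)$. Since $\eta\le1/20$, we have $\rho\le(1+15\eta)S+O(K)$ at every cruise sample.

Each homing phase other than the first starts one period after a cruise sample. Hence (17) yields $\rho\le(1+17\eta)S+O(K)$ at every sample. At the last sample $t_J\le H$ we have $\|y(H)-x(H)\|\le\rho(t_J)+\frac52h$, and (10) completes the proof. ∎

### F. The lower bound

*Proof of Theorem 3.* As in the lower bounds of [7], [8], we use two scenarios that the law cannot tell apart in time. Let $0<D'<D$ and $\cos\varphi=1-D'/t$, with $0<\varphi<\pi/2$. For orthonormal $v_1,v_2$, put $b_\pm=v_1\cos\varphi\pm v_2\sin\varphi$. Choose $M>1$ with $MD'/(M-1)\le D$. Then

$$c:=\|Mv_1-b_\pm\|=\sqrt{(M-1)^2+2MD'/t}\le M-1+D/t .$$

For $0<\tau<t$, let $\lambda(s)=s$ on $[0,t-\tau]$, and let $\lambda$ decrease linearly to $0$ on $[t-\tau,t]$. Define two winds by

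$$z_\pm(s)=sb_\pm+\lambda(s)(Mv_1-b_\pm),\qquad 0\le s\le t,$$

each keeping its last value after time $t$. They are piecewise constant with one jump, and both equal $-Mv_1$ up to time $t-\tau$.

Since $\|z_\pm(s)\|\ge Ms-(s-\lambda)c$, the curve $y(s)=sb_\pm$ satisfies

$$\|z_\pm-y\|-m\le\lambda c-Ms+(s-\lambda)c+s=s(c-M+1)\le D .$$

So both winds have $\Delta(t)\le D$. Also $z_\pm(t)=tb_\pm$, so $m(t)=0$.

By causality $x_+(t-\tau)=x_-(t-\tau)$. Hence $\|r_+(t)-r_-(t)\|\ge2t\sin\varphi-2\tau$, and in one of the two winds

$$\|e(t)\|\ge t\sin\varphi-\tau-R=\sqrt{D'(2t-D')}-\tau-R .$$

Let $\tau\to0$ and $D'\to D$. ∎

### G. Asymptotic safety

*Proof of Theorem 4.* Condition 1 implies condition 2 by (4). Condition 2 implies condition 3 by (2) and Theorems 1 and 2. Condition 3 clearly implies condition 1. If $\bar w$ converges, (5) gives condition 2.

Assume now that $\|z(t)\|\ge(1+c)t$ for some $c>0$ and all large $t$. Along any admissible trajectory that meets (6),

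$$\|z\|-\hat z\cdot x\le\|z-x\|\le\|z\|-t+o(t).$$

Together with $\|x\|\le t+r_0$, this gives

$$x(t)=t\hat z(t)+o(t). \tag{19}$$

Consequently $e$ and $z-\xi$ both equal $(\|z\|-t)\hat z+o(t)$, with $\|z\|-t\ge ct$. Thus $\hat e-\hat z\to0$, and $E\ge ct/2$ for large $t$, so only finitely many periods are free.

We claim that the look-ahead vector chosen at $t_j$ is $\hat z(t_j)+o(1)$. For the homing law this follows from the expression for $z-\xi$. The two-mode law eventually stays in cruise mode, because $\|z(t)\|>t$. By (19),

$$p_{i+1}-\xi(s_i)=l_i\hat z(s_i)+o(s_i),$$

so $L_i=\hat z(s_i)+o(1)$. At the samples $t$ of leg $i$ we then have $\xi(t)=t\hat z(s_i)+o(t)$. Comparison with (19) gives $\hat z(t)=\hat z(s_i)+o(1)$, which proves the claim.

Since $\hat z=x/t+o(1)$, the oscillation of $\hat z$ over one period tends to zero. The angle between consecutive look-ahead vectors therefore tends to zero. Lemma 1 now gives $a\to0$ and $T-\hat z\to0$. ∎

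**Example.** The wind with $z(t)=2t(\cos\ln t,\sin\ln t)$ has constant speed $2\sqrt2$. If an admissible trajectory met (6), then (19) would give $\|x(2t)-x(t)\|=t\sqrt{5-4\cos\ln2}+o(t)>t$ for large $t$. This is impossible at unit airspeed, so the conditions of Theorem 4 fail for this wind.

### H. Bounded gust displacement

*Proof of Proposition 2.* Suppose first that $\mu=\|w_\infty\|\le1$. Apply Lemma 3 with $y(t)=-tw_\infty$ and $D=G$, noting that $\|e\|\le\rho+G+R+h/2$. If $\mu=1$, (13) gives $\rho=O(t^{1/3})$. If $\mu<1$, (12) shows that $\rho$ decreases over every period that starts with

$$\rho>\max\big\{2(G+\delta),\ G\sqrt{2/(1-\mu)}\big\}.$$

Since $\rho$ grows by at most $3h$ within any period, it is bounded.

Suppose now that $\|w_\infty\|>1$. Put $n=-\hat w_\infty$, and let $\perp$ denote the component orthogonal to $n$. By Appendix G, late periods are not free, $E$ grows at least linearly, and $L\to n$. In these periods

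$$\xi_\perp(t+h)=\Big(1-\frac hE\Big)\xi_\perp(t)+\frac hE\,z_\perp(t).$$

This is a convex combination and $\|z_\perp\|\le G$, so $\xi_\perp$ is bounded. Hence $\|L_\perp\|=O(1/t)$ and $1-L\cdot n=O(1/t^2)$, which is summable over the samples. It follows that $\xi(t)=tn+O(1)$, and so $\|e(t)\|=t(\|w_\infty\|-1)+O(1)$. ∎
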